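\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\BB}{\mathcal B}
\newcommand{\DD}{\mathcal D}

\begin{document}
\title{A Short Proof of Surjectivity Under Globally Regular Inversion and a Uniform State Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global stabilization by inversion uses a map from the plant state to a list of assigned output derivatives, and requires this map to be onto. Consider a smooth square input-affine plant whose modified inversion algorithm is globally regular, with fixed row selection, and ends at full input rank. Liu recently proved that the map of any homogeneous linear assignment is then a submersion. Liu also obtained a smooth global section when the initial state and finitely many output derivatives bound the state on finite horizons, uniformly in the input. We give a shorter, self-contained proof of the full theorem under the same hypotheses. The inverse system driven by polynomial references is a single autonomous vector field, along which the constraints produced by the algorithm obey a constant linear equation. Lie brackets with this field give the rank. Its flow, started from Hermite interpolation data, gives the section.
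\end{abstract}
\begin{IEEEkeywords}
Nonlinear systems, inversion, surjectivity, invariant sets, Lie brackets, detectability.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{eedback} design for an invertible multivariable plant can begin by choosing linear differential equations for the outputs. The inversion algorithms of Silverman \cite{Silverman}, Hirschorn \cite{Hirschorn}, and Singh \cite{Singh} supply an input that enforces them. In closed loop, the output derivatives that serve as initial data for these equations become a function $T$ of the state. A global design needs to know which values $T$ takes.

Liberzon's stabilization theorem \cite[Th.~2]{Liberzon} assumes that $T$ is onto, and Isidori \cite{IsidoriTalk} asked for conditions that guarantee it. For certain normal forms with trivial zero dynamics and triangular multipliers, $T$ is a diffeomorphism \cite{Wang}. Liu \cite[Th.~2]{Liu} settled the question for globally regular inversion, allowing internal dynamics. A state bound weaker than weak uniform zero-state detectability suffices for $T$ to have a smooth right inverse.

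After setting up the algorithm, the proof in \cite{Liu} runs three inductions over the output groups, each along plant trajectories. They show that the inverse tracks a compatible reference, that a nominal feedback enforces the assignment, and that every trajectory obeying the assignment on an interval is nominal \cite[Sec.~IV-A, App.~A-B]{Liu}. Two nominal outputs are then spliced by a cutoff, and the result is lifted to obtain the section. The rank requires a second endpoint construction, started from a backward nominal flow \cite[Sec.~V-B]{Liu}.

We replace these steps by one identity. Applying the algorithm to the error between the output and a formal reference produces a vector $E$ of constraints. The inverse system is a vector field $X$ on pairs of states and reference jets, and the elimination rule itself says that
\[
 L_XE=A_0E
\]
for a constant matrix $A_0$. This holds at every point, compatible or not. The map $T$ is the solution of a triangular system obtained from $E=0$, so a preimage of a target is recognized by an equation at one point. The rank follows by differentiating the identity, and the section by integrating it. The three inductions, the cutoff, and the second endpoint construction are no longer needed. The lifting theorem \cite[Th.~1]{Liu} is not used, and we recover it at the end.

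The statements proved here are Liu's, and the contribution is the proof. From \cite{Liu} we keep the recursion for $T$, the idea of taking the endpoint of an inverse trajectory continued by the state bound, and the closing arguments of Section~\ref{sec:closing}. The other tools have classical precedents. Linear error equations under feedback containing reference derivatives are familiar from quasi-static decoupling and tracking \cite{DF,GKS}, and the structure algorithm was applied to implicit systems in \cite{RFL}. Our bracket argument adapts the usual proof that output differentials are independent under a vector relative degree \cite[Sec.~5.1]{IsidoriBook}; generic ranks in Singh's algorithm are studied in \cite{DGM}. Polynomial interpolation of output jets is standard in motion planning for flat systems \cite{Levine}.

Sections~\ref{sec:setting} and~\ref{sec:main} contain the assumptions and statements. Section~\ref{sec:invariant} derives the identity, Section~\ref{sec:geometry} proves the theorem, and Section~\ref{sec:lifting} treats general references.

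\noindent\textit{Notation.} We use $\col$ for vertical stacks, $\diag$ for block diagonal matrices, and $D$ for Jacobians. For vector fields, $L_Xq\triangleq Dq\,X$ and $[W,X]\triangleq DX\,W-DW\,X$, so that $L_{[W,X]}=L_WL_X-L_XL_W$. The sequence of derivatives of a signal is $jy\triangleq(y,\dot y,\ldots)$, and $j^Ny$ is its truncation at order $N$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_{[0,t]}$ is the supremum norm on $[0,t]$. The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. We use two textbook facts about a smooth vector field on a Euclidean space \cite[Th.~6.1, Cor.~2.15]{Teschl}. Its flow is smooth on an open domain, and a maximal forward solution that stays in a compact set exists for all positive times.

\section{Plant Model and Assumptions}\label{sec:setting}
The hypotheses are those of \cite[Sec.~II]{Liu}. We write each equation of the algorithm as a residual, with all terms on one side.

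\subsection{Plant and formal derivatives}
The plant is
\begin{equation}\label{eq:plant}
 \dot x=f(x)+G(x)u,\qquad y=h(x),
\end{equation}
with $x\in\R^n$, $u,y\in\R^m$, and $f,G,h$ of class $C^\infty$. Inputs are smooth, and solutions may escape in finite time.

Let $\theta=(\theta^{(0)},\theta^{(1)},\ldots)$ consist of independent variables in $\R^m$, which stand for the derivatives of a reference. For a smooth function $q(x,\theta)$ of $x$ and finitely many of them, put
\begin{equation}\label{eq:total}
 \DD_uq\triangleq D_xq\,(f+Gu)+\sum_{i\ge0}D_{\theta^{(i)}}q\;\theta^{(i+1)}.
\end{equation}
This expression is affine in $u$. By the chain rule, it gives the time derivative of $q(x(t),jr(t))$ for any plant trajectory and any smooth signal $r$, whether or not $r$ is the output.

\subsection{Inversion conditions}
Start with $e_0\triangleq h(x)-\theta^{(0)}$. At stage $k\ge1$, the vector $e_{k-1}(x,\theta)$ has one row for each output not yet selected. Differentiate it and split the rows into selected and remaining ones:
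\begin{equation}\label{eq:split}
 \DD_ue_{k-1}=\col(s_k,\tilde s_k).
\end{equation}
Let $B_k(x,\theta)$ and $\tilde B_k(x,\theta)$ be the coefficients of $u$ in $s_k$ and $\tilde s_k$, and let $\BB_k\triangleq\col(B_1,\ldots,B_k)$ have $\rho_k$ rows.

\begin{assumption}\label{ass:regular}
Each stage admits one splitting, independent of $(x,\theta)$, for which both $\BB_k$ and $\col(\BB_k,\tilde B_k)$ have rank $\rho_k$ at all $(x,\theta)$.
\end{assumption}

Then $\tilde B_k=P_k\BB_k$ for the smooth matrix $P_k\triangleq\tilde B_k\BB_k^\top(\BB_k\BB_k^\top)^{-1}$. The stage ends with the elimination
\begin{equation}\label{eq:elim}
 e_k\triangleq\tilde s_k-P_k\col(s_1,\ldots,s_k),
\end{equation}
in which $u$ cancels. The last term is absent if $\rho_k=0$.

\begin{assumption}\label{ass:full}
The rank $\rho_k$ reaches $m$ after finitely many stages.
\end{assumption}

Let $K$ be the first such stage. Order the outputs so that $y=\col(y_{[1]},\ldots,y_{[K]})$, where $y_{[k]}$ holds the $m_k\triangleq\rho_k-\rho_{k-1}$ outputs selected at stage $k$, with $\rho_0=0$. Empty groups are omitted throughout. For $\ell<k$, let $e_{k,\ell}$ be the rows of $e_\ell$ belonging to group $k$. The \emph{constraint vector} is
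\[
 E\triangleq\col_{1\le k\le K}\col_{0\le\ell<k}e_{k,\ell}\in\R^d,
 \qquad d\triangleq\sum_{k=1}^Kkm_k.
\]
Since $\BB_K$ is invertible everywhere, the equations
\begin{equation}\label{eq:U}
 s_1=\cdots=s_K=0
\end{equation}
have a unique solution $u=U(x,\theta)$, and $U$ is smooth.

For example, take $\dot x_1=u_1$, $\dot x_2=x_3+x_2u_1$, $\dot x_3=u_2$, and $y=(x_1,x_2)$, as in \cite[Example~3]{LiberzonPre}. Then $s_1=u_1-\theta_1^{(1)}$, $P_1=x_2$, $K=2$, and
\[
 E=\col\bigl(x_1-\theta_1^{(0)},\ x_2-\theta_2^{(0)},\
 x_3+x_2\theta_1^{(1)}-\theta_2^{(1)}\bigr).
\]

In the notation of \cite[App.~A-A]{Liu}, $s_k=a_k+B_ku-\theta_{[k]}^{(k)}$ and $e_{k,\ell}=Q_{k,\ell}-\theta_{[k]}^{(\ell)}$. The matrices $B_k$, $\tilde B_k$, and $P_k$ are the same as there.

\subsection{The state bound}
\begin{assumption}\label{ass:bound}
For some integer $N\ge0$ and some finite-valued function $\Omega$, all trajectories of \eqref{eq:plant} have the following property. If the trajectory exists at $t\in[0,\tau]$, with $|x(0)|\le R$ and $\|j^Ny\|_{[0,t]}\le M$, then $|x(t)|\le\Omega(\tau,R,M)$.
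\end{assumption}

The plant is weakly uniformly zero-state detectable \cite{LMS} if, for some $N\ge0$, $\beta\in\mathcal{KL}$, and $\gamma\in\mathcal K_\infty$, all trajectories obey
\begin{equation}\label{eq:detect}
 |x(t)|\le\beta(|x(0)|,t)+\gamma\bigl(\|j^Ny\|_{[0,t]}\bigr)
\end{equation}
while they exist. In that case Assumption~\ref{ass:bound} holds with $\Omega=\beta(R,0)+\gamma(M)$.

\section{Main Results}\label{sec:main}
\subsection{Rank and global sections}
An \emph{assignment} is a system of equations with constant matrix coefficients,
\begin{equation}\label{eq:assignment}
 y_{[k]}^{(k)}=\sum_{\ell=0}^{k-1}L_{k,\ell}\,y_{[k]}^{(\ell)},\qquad 1\le k\le K.
\end{equation}
Partition $b\in\R^d$ like $E$, into groups $b_{[k]}=\col_{\ell<k}b_{k,\ell}$. With $b_{k,\ell}=y_{[k]}^{(\ell)}$, the assignment takes the companion form $\dot b=Ab$, $y=Cb$, where $A=\diag_kA_k$, $C=\diag_kC_k$, and
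\begin{equation}\label{eq:companion}
 C_kA_k^\ell b_{[k]}=b_{k,\ell},\qquad 0\le\ell<k.
\end{equation}
Smooth maps $\alpha:\R^n\to\R^m$ and $T:\R^n\to\R^d$ \emph{realize} the assignment if, with $F\triangleq f+G\alpha$,
\begin{equation}\label{eq:realize}
 DT\,F=AT,\qquad h=CT.
\end{equation}
Then $L_F^\ell h=CA^\ell T$, so \eqref{eq:companion} gives $T_{k,\ell}=L_F^\ell h_{[k]}$. Thus $T$ is the output-derivative map of the closed loop.

\begin{theorem}[Liu]\label{thm:main}
Let Assumptions~\ref{ass:regular} and~\ref{ass:full} hold, and fix any assignment \eqref{eq:assignment}.
\begin{enumerate}
\item[(a)] Exactly one pair $(\alpha,T)$ realizes it. The Jacobian $DT$ has rank $d$ everywhere, and hence $d\le n$.
\item[(b)] Add Assumption~\ref{ass:bound}. For each $\tau>0$, formula \eqref{eq:section} below defines a smooth proper embedding $R_\tau:\R^d\to\R^n$ with $T\circ R_\tau=\id$. Thus $T$ is a surjective submersion, and it is a diffeomorphism when $d=n$. If $T(0)=0$ and $F(0)=0$, then $R_\tau(0)=0$.
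\item[(c)] Under \eqref{eq:detect}, the maps $T$, $F$, and $R_\tau$ all vanish at the origin, and
\[
 |R_\tau(b)|\le\gamma(c_\tau|b|),\qquad b\in\R^d,
\]
with $c_\tau>0$ determined by the assignment, $N$, and $\tau$.
\end{enumerate}
\end{theorem}

\begin{remark}
The theorem contains every assertion of \cite[Th.~2]{Liu}. By uniqueness, $T$ is the map considered there, and \cite[Cor.~1]{Liu} on the onto hypothesis of \cite{Liberzon} follows as well. In both proofs $R_\tau(b)$ is a state reached from the origin at time $\tau$. The references differ, so the two sections may differ when $d<n$.
\end{remark}

\subsection{Lifting of smooth references}
A state $x_0$ and a smooth reference $r$ are \emph{compatible} if $E(x_0,jr(0))=0$. This is \cite[Def.~1]{Liu} in residual form, and the next statement is \cite[Th.~1]{Liu}.

\begin{corollary}\label{cor:lift}
Let Assumptions~\ref{ass:regular}--\ref{ass:bound} hold, and let $r$ be smooth near $[0,\tau]$ and compatible with $x_0$. Exactly one smooth input on $[0,\tau]$ produces the output $r$ from $x_0$, namely $u=U(x,jr)$. If compatible data $(x_0,r)$ vary jointly smoothly with finitely many parameters, so does $x(\tau)$.
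\end{corollary}

\section{The Invariant Constraint Set}\label{sec:invariant}
Assumptions~\ref{ass:regular} and~\ref{ass:full} are in force from now on.

\subsection{Identities of the algorithm}
\begin{lemma}\label{lem:identities}
The constraint vector has the following properties.
\begin{enumerate}
\item[(i)] For a constant matrix $A_0$, substituting $u=U(x,\theta)$ gives $\DD_uE=A_0E$ at every $(x,\theta)$.
\item[(ii)] The function $Q_{k,\ell}\triangleq e_{k,\ell}+\theta_{[k]}^{(\ell)}$ involves only $x$ and the variables $\theta_{[j]}^{(i)}$ with $j\le i\le\ell$. The orders of $\theta$ occurring in $E$ are below $K$, and those in $U$ are at most $K$.
\item[(iii)] Every plant trajectory satisfies $E(x,jy)=0$ and $u=U(x,jy)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) At $u=U$ every $s_k$ vanishes, so \eqref{eq:split} and \eqref{eq:elim} read
\[
 \DD_ue_{k-1}=\col(0,e_k),\qquad 1\le k\le K,
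\]
with $e_K$ empty. Each entry of $\DD_uE$ is therefore zero or a fixed entry of $E$.

(ii) We have $Q_{k,0}=h_{[k]}$. Suppose the claim holds below order $\ell$. The rows of $\DD_ue_{\ell-1}$ for group $k\ge\ell$ are $\DD_uQ_{k,\ell-1}-\theta_{[k]}^{(\ell)}$, and $\DD_u$ raises the order of a formal variable by at most one. Hence $\DD_uQ_{k,\ell-1}$, $s_1,\ldots,s_\ell$, and $P_\ell$ contain only formal variables with $j\le i\le\ell$. Now \eqref{eq:elim} gives the claim at order $\ell$, and \eqref{eq:U} gives the claim about $U$.

(iii) Put $\theta=jy(t)$, so that $e_0$ vanishes identically in $t$. If $e_{k-1}$ and $s_1,\ldots,s_{k-1}$ vanish identically, then so do $s_k$ and $\tilde s_k$ by \eqref{eq:split}, and $e_k$ by \eqref{eq:elim}. Thus $E=0$ and \eqref{eq:U} holds.
\end{proof}

\subsection{An autonomous inverse system}
Truncate $\theta$ to $(\theta^{(0)},\ldots,\theta^{(2K-1)})\in J\triangleq\R^{2Km}$, and let $\pi\theta$ denote its first $K$ blocks. By Lemma~\ref{lem:identities}(ii), $E$ and $U$ are defined on $\R^n\times J$, and $E$ depends on $\theta$ only through $\pi\theta$. Introduce the shift and the polynomial
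\[
 S\theta\triangleq(\theta^{(1)},\ldots,\theta^{(2K-1)},0),\qquad
 r_\theta(t)\triangleq\sum_{i<2K}\theta^{(i)}\frac{t^i}{i!},
\]
so that $e^{tS}\theta=j^{2K-1}r_\theta(t)$. On $\R^n\times J$ define
\[
 X(x,\theta)\triangleq\bigl(f(x)+G(x)U(x,\theta),\ S\theta\bigr),
\]
with flow $\varphi_t$, and the closed set $\Sigma\triangleq E^{-1}(0)$. Lemma~\ref{lem:identities}(i) becomes
\begin{equation}\label{eq:key}
 L_XE=A_0E\qquad\text{on }\R^n\times J.
\end{equation}

\begin{lemma}\label{lem:flow}
The solution of $X$ from $(x_0,\theta)\in\Sigma$ stays in $\Sigma$, and its first component is a plant trajectory with output $r_\theta$. Under Assumption~\ref{ass:bound}, it exists for all $t\ge0$.
\end{lemma}
\begin{proof}
Along the solution, $E$ solves a homogeneous linear equation with zero initial value, by \eqref{eq:key}. So $E$ stays zero, and its rows $e_0$ give $h(x(t))=r_\theta(t)$. Suppose the maximal time $t_*$ is finite. On each $[0,t]$ with $t<t_*$, the applied input agrees with a globally defined smooth input. Assumption~\ref{ass:bound} therefore gives
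\[
 |x(t)|\le\Omega\bigl(t_*,|x_0|,\|j^Nr_\theta\|_{[0,t_*]}\bigr),\qquad 0\le t<t_*.
\]
The component $e^{tS}\theta$ is also bounded on $[0,t_*]$. The solution stays in a compact set, which contradicts $t_*<\infty$.
\end{proof}

\section{Rank and Surjectivity}\label{sec:geometry}
We now prove Theorem~\ref{thm:main}.

\subsection{The assigned map}
Let $\Theta b\triangleq\col_{i<2K}(CA^ib)\in J$, the jet of $Ce^{At}b$ at $t=0$, and put $\Phi(x,b)\triangleq E(x,\Theta b)$. By \eqref{eq:companion}, block $(k,\ell)$ of $\Phi$ is
\[
 Q_{k,\ell}(x,\Theta b)-b_{k,\ell}.
\]
Since $A$ and $C$ are block diagonal, Lemma~\ref{lem:identities}(ii) shows that the first term involves only the groups $b_{[j]}$ with $j<k$. Forward substitution therefore defines a smooth map $T$ with
\begin{equation}\label{eq:graph}
 T(x)=b\iff(x,\Theta b)\in\Sigma.
\end{equation}
Also, $D_b\Phi$ is triangular with diagonal entries $-1$, hence invertible. Differentiating $\Phi(x,T(x))=0$ gives $D_x\Phi\,\xi+D_b\Phi\,c=D_b\Phi\,(c-DT\,\xi)$ at $b=T(x)$. Consequently, for $\xi\in\R^n$ and $c\in\R^d$,
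\begin{equation}\label{eq:tangent}
 DT(x)\xi=c\iff DE(x,\Theta T(x))\,(\xi,\Theta c)=0.
\end{equation}

Set $\alpha(x)\triangleq U(x,\Theta T(x))$. The rows $e_0$ of \eqref{eq:graph} give $h=CT$. At $(x,\Theta b)$ with $b=T(x)$, identity \eqref{eq:key} gives $DE\,(F(x),S\Theta b)=0$. Since $\pi S\Theta=\pi\Theta A$, criterion \eqref{eq:tangent} yields $DT\,F=AT$. Thus $(\alpha,T)$ realizes the assignment.

If $(\bar\alpha,\bar T)$ also realizes it, the closed-loop output from $x$ has initial jet $\Theta\bar T(x)$. Lemma~\ref{lem:identities}(iii) and \eqref{eq:graph} then give $\bar T(x)=T(x)$ and $\bar\alpha(x)=\alpha(x)$.

\subsection{Differential rank}
Let $V\subset J$ be the subspace of vectors $v$ for which some smooth field $W(x,\theta)=(w(x,\theta),v)$ satisfies $L_WE\equiv0$. For such a field, $[W,X]$ has the constant second component $Sv$, and \eqref{eq:key} gives
\[
 L_{[W,X]}E=L_W(A_0E)-L_X(L_WE)=0.
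\]
Hence $SV\subset V$. Every $v$ supported in the last block lies in $V$, with $w=0$, because $E$ does not involve that block. The shifts of these vectors span $J$, so $V=J$.

Given $c\in\R^d$, choose $W$ for $v=\Theta c$. By \eqref{eq:tangent}, $DT(x)\,w(x,\Theta T(x))=c$ at every $x$. This proves part~(a).

\subsection{The global section}
Let Assumption~\ref{ass:bound} hold and fix $\tau>0$. A polynomial of degree below $2K$ with zeros of multiplicity at least $K$ at both $0$ and $\tau$ vanishes. The linear map $\theta\mapsto(\pi\theta,\pi e^{\tau S}\theta)$ is thus injective, and bijective by dimension. Hence there is a unique $\theta_b\in J$, affine in $b$, with
\begin{equation}\label{eq:hermite}
 \pi\theta_b=\pi\Theta T(0),\qquad \pi e^{\tau S}\theta_b=\pi\Theta b.
\end{equation}
The first condition and \eqref{eq:graph} put $(0,\theta_b)$ in $\Sigma$. By Lemma~\ref{lem:flow} and smoothness of the flow,
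\begin{equation}\label{eq:section}
 \bigl(R_\tau(b),\,e^{\tau S}\theta_b\bigr)\triangleq\varphi_\tau(0,\theta_b)\in\Sigma
\end{equation}
defines a smooth map $R_\tau$ on all of $\R^d$. The second condition in \eqref{eq:hermite} gives $(R_\tau(b),\Theta b)\in\Sigma$, which by \eqref{eq:graph} means
\[
 T(R_\tau(b))=b.
\]

\subsection{Properties of the section}\label{sec:closing}
Having the smooth left inverse $T$, the map $R_\tau$ is an embedding. It is proper because the preimage of a compact set $H$ is a closed subset of the compact set $T(H)$. Its image is therefore closed. When $d=n$, the inverse function theorem makes the image open too, so it is all of $\R^n$ and $T=R_\tau^{-1}$ is a diffeomorphism.

If $T(0)=0$, then $\theta_b$ is linear in $b$ and $X(0,0)=(F(0),0)$. If also $F(0)=0$, the point $(0,0)$ is an equilibrium of $X$, and $R_\tau(0)=0$. This proves part~(b).

Now assume \eqref{eq:detect}. The solution of $X$ from $(R_\tau(0),0)\in\Sigma$ has zero output and exists for all $t\ge0$, so it converges to $(0,0)$. Since $\Sigma$ is closed, it contains $(0,0)$, that is, $T(0)=0$. The solution from $(0,0)$ then has zero output and obeys $|x(t)|\le\beta(0,t)=0$, which forces $F(0)=0$. Finally, $r_{\theta_b}$ is linear in $b$ and determined by the assignment and $\tau$. Thus $\|j^Nr_{\theta_b}\|_{[0,\tau]}\le c_\tau|b|$ for a constant $c_\tau>0$ of the stated kind. Estimate \eqref{eq:detect} for the trajectory in \eqref{eq:section} gives $|R_\tau(b)|\le\gamma(c_\tau|b|)$. This proves part~(c).\hfill$\square$

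\section{Consequence for Output Lifting}\label{sec:lifting}
Lemma~\ref{lem:identities} applies equally to references that are not polynomial.

\begin{proof}[Proof of Corollary~\ref{cor:lift}]
Solve
\begin{equation}\label{eq:lift}
 \dot x=f(x)+G(x)U(x,jr(t)),\qquad x(0)=x_0.
\end{equation}
By Lemma~\ref{lem:identities}(i), $z(t)\triangleq E(x(t),jr(t))$ satisfies $\dot z=A_0z$, and $z(0)=0$ by compatibility. Hence $h(x(t))=r(t)$. As in Lemma~\ref{lem:flow}, Assumption~\ref{ass:bound} keeps $x$ bounded for $t\le\tau$, so the solution exists on $[0,\tau]$. By Lemma~\ref{lem:identities}(iii), any trajectory from $x_0$ with output $r$ has input $U(x,jr)$ and solves \eqref{eq:lift}, which gives uniqueness. Smooth dependence is smoothness of the flow of \eqref{eq:lift} once time and the parameters are added to the state.
\end{proof}

\section{Conclusion}
When modified inversion is globally regular, with fixed row selection, and ends at full input rank, its constraints satisfy $L_XE=A_0E$ along the inverse system. Brackets with $X$ show that every assigned output-derivative map is a submersion. With the uniform state bound, the flow of $X$ carries an affine family of interpolation data to a global section. That bound enters only once, to exclude finite escape along polynomial outputs of degree below $2K$.

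\end{document}
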